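\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\CR}{\mathrm{CR}}
\newcommand{\logpi}{{\pi_{\mathrm{log}}}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{The Price of a Universal Logging Policy\\ in Batch Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
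\maketitle

\begin{abstract}
Passively collected data is exponentially expensive in the worst case. Many environments are nevertheless easy for \emph{some} fixed logging policy, and different environments call for different ones. We ask whether one logging policy can be nearly as good as every other, on every Markov decision process (MDP), when the names of the states carry no information. For any fixed number $A$ of actions the answer is yes. The policy that assigns action distributions to states by a Chinese restaurant process competes with every mixture of memoryless policies, at every state-action pair, up to a factor of
\[
\exp\big(O_A\big((\ln H)^{A-1}(\ln S)^{A}\big)\big),
\]
where $S$ is the number of states and $H$ is the horizon. Its data can replace the data of any such mixture in any learning algorithm, and it needs to know neither $S$ nor $H$. The exponent is sharp whenever $S\le H\le\exp(S^{c})$, for a constant $c$ depending on $A$, even if the universal policy may be history-dependent. With two actions and $H=S$ the price of universality is thus $\exp(\Theta(\ln^3 S))$, whereas the known minimax design, the uniform mixture of deterministic policies, can lose an exponential factor.
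\end{abstract}

\section{Introduction}

In batch reinforcement learning (RL) with passive data collection, a logging policy is fixed before anything is observed, and a good policy must be extracted from the episodes it produces. \citet{xiao} studied how to choose this policy among mixtures of memoryless policies. With $S$ states, $A$ actions and horizon $H$, they showed that every choice needs about $A^{\min(S,H)}$ episodes on some MDP, and that the uniform mixture of deterministic policies attains this leading term.

This worst-case criterion gives poor advice on easy problems. Consider a corridor of $S$ states in which one action moves left and the other moves right. The uniformly random policy crosses it in $O(S^2)$ expected steps. The minimax design crosses it with probability $2^{-(S-1)}$. Between randomizing at every visit and committing to one action per state lie infinitely many other designs, such as the softmax of a random table or $\epsilon$-greedy around a random policy. Which of them works depends on the dynamics, and a passive designer cannot run trials to find out. This leads to our question:
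\begin{center}
\emph{Is there one logging policy that escapes the curse of passivity whenever any of these designs does?}
\end{center}

A competitor must not be allowed to have the solution built in. We exclude this by a single restriction: the competitor may know the MDP completely, except that the names of its states are shuffled. Call a logging policy \emph{$R$-universal} if on every MDP its discounted occupancy of every state-action pair is at least $1/R$ times that of every such competitor. Occupancies are maximized by deterministic policies, so the minimax design is $A^S$-universal. We are not aware of an earlier guarantee that is subexponential in $S$ when $H\ge S$.

We determine the best possible factor $R^*$. For fixed $A$, large $S$ and $S\le H\le \exp(S^{c})$,
\[
\ln R^*=\Theta_A\big((\ln H)^{A-1}(\ln S)^A\big).
\]
For polynomial horizons, $R^*$ is $\exp(\Theta(\ln^3S))$ with two actions, $\exp(\Theta(\ln^5 S))$ with three, and so on. The upper bound holds without restrictions on $H$, and a simple rule attains it. On meeting the $i$th new state of an episode, draw a fresh action distribution for it with probability $1/i$. Otherwise, copy the action distribution of a random earlier state.

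Both bounds translate into sample complexity. If a class of MDPs is closed under renaming states and can be learned from $m$ episodes of some mixture policy, then it can be learned from a quasi-polynomial multiple of $m$ episodes of our policy, for polynomial $H$. Conversely, for every logging policy there is such a class that can be learned from \emph{one} episode of a suitable mixture, but on which the given policy needs quasi-polynomially many.

The exponent has the following origin. An MDP responds to the action distribution at a state only through a ratio of two linear forms. The coefficients of the denominator range over $\ln H$ scales in each of $A-1$ directions. At accuracy $1/\mathrm{poly}(S)$, each scale and direction supports about $\ln S$ frequencies. A design therefore has about $(\ln H\ln S)^{A-1}$ relevant degrees of freedom, and each must be guessed to about $\ln S$ bits.

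\section{Notation and Background}

Throughout, $S\ge3$, $A\ge2$ and $H\ge3$ are integers, and
\[
d=A-1,\qquad \gamma=1-1/H,\qquad \Lambda=(\ln H)^{A-1}(\ln S)^A .
\]
The states are $1,\dots,S$, the actions are $0,\dots,d$, and $\Delta$ is the set of distributions over actions. The symbols $c_A,C_A$ denote positive constants that depend only on $A$. Since $\pi$ denotes policies, we write $\varpi=3.14\ldots$ for the circle constant.

An \emph{instance} $M$ consists of an initial state distribution $\mu$ and a kernel $Q(\cdot|s,a)$ that generates a reward and a next state. Mean rewards $r(s,a)$ lie in $[-1,1]$. A general \emph{policy} may be randomized and may depend on the history of the current episode. Its occupancy measure and value are
\[
\nu^\pi_M(s,a)=\sum_{t\ge0}\gamma^t\,\PP^\pi_M(s_t=s,a_t=a),\qquad V^\pi_M=\ip{\nu^\pi_M,r}\in[-H,H].
\]

A \emph{memoryless policy} is a tuple $\pi=(\pi_1,\dots,\pi_S)\in\Delta^S$, and we call $\pi_s$ its \emph{row} at $s$. A \emph{mixture policy} is a probability distribution $\rho$ on $\Delta^S$. It is executed by drawing $\pi\sim\rho$ anew at the start of each episode. An \emph{i.i.d.\ mixture} has the form $G^{\otimes S}$ for a distribution $G$ on $\Delta$. The uniform policy is an i.i.d.\ mixture, with $G$ concentrated at the center of $\Delta$. So is the uniform mixture of deterministic policies, with $G$ uniform on the vertices.

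\section{Universal Batch Policy Optimization}

We use the policy-induced data model of \citet{xiao}. The designer fixes a logging policy and the lengths of $m$ independent episodes. A batch policy optimization algorithm maps the resulting data to a general policy $\hat\pi$. It is \emph{$(\varepsilon,\delta)$-sound} on a class $\cC$ of instances if
\[
\PP\big(V_M^{\hat\pi}>\textstyle\sup_\pi V^\pi_M-\varepsilon\big)>1-\delta\qquad\text{for every }M\in\cC .
\]

For a permutation $\sigma$ of the states, let $\sigma M$ be the instance in which state $s$ is renamed $\sigma(s)$. A class is \emph{unlabeled} if it is closed under this operation. Such a class can express any prior knowledge that does not refer to the names of states, including knowledge about the meaning of the actions.

Running $\pi$ on $\sigma M$ is the same, up to names, as running $\pi^\sigma=(\pi_{\sigma(1)},\dots,\pi_{\sigma(S)})$ on $M$. When the names are shuffled at random, a mixture $\rho$ therefore acts as the mixture $\bar\rho$, the law of $\pi^\sigma$ for $\pi\sim\rho$ and an independent uniform $\sigma$. The mixture $\bar\rho$ is \emph{exchangeable}, that is, invariant under permutations of the rows.

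\begin{definition}[Universal logging policy]
A policy $\logpi$ is \emph{$R$-universal} if
\[
\nu^\rho_M(s,a)\le R\,\nu_M^\logpi(s,a)
\]
for every instance $M$, every pair $(s,a)$ and every exchangeable mixture policy $\rho$. The \emph{price of universality} $R^*(S,A,H)$ is the infimum of the $R$ for which an $R$-universal policy exists.
\end{definition}

The competitor $\rho$ may be tailored to both $M$ and $(s,a)$. In particular, for every target policy $\pi$, the coverage ratio $\max_{s,a}\nu^\pi_M(s,a)/\nu_M^\logpi(s,a)$ of an $R$-universal policy is at most $R$ times that of the best exchangeable mixture.

\section{Lower Bounds}

Our first result exhibits many classes, each trivial under the right design, that no single logging policy can serve. All proofs are in the appendix.

\begin{theorem}[Quasi-polynomial cost of using one logging policy]\label{thm:lb}
For every $A\ge2$ there are $c_A>0$ and $S_A$ such that the following holds whenever
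\begin{equation}\label{eq:range}
S\ge S_A\qquad\text{and}\qquad S\le H\le\exp\big(S^{1/(100d^2)}\big).
\end{equation}
There are $K\ge\exp(c_A\Lambda)$ unlabeled classes with these properties.
\begin{enumerate}
\item[(a)] For each class there is an i.i.d.\ mixture and an algorithm that is $(H/4,1/4)$-sound on the class given one episode of length $H$ from this mixture.
\item[(b)] For every logging policy, possibly history-dependent, there is one of the classes on which every $(H/4,1/4)$-sound algorithm needs more than $K/2$ episodes, whatever their lengths.
\end{enumerate}
Moreover, $R^*(S,A,H)\ge0.9K$. The classes are also closed under renaming the actions separately at each state.
\end{theorem}

In part (b) the algorithm may depend on the class, so the whole loss comes from data collection. The hard instances are combination locks whose digits are \emph{frequencies}. Each stage measures how often a certain action is the one that leaves a slowly changing state, and it opens only if this frequency falls in a narrow window. The same instances show that trying a few standard designs is not enough.

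\begin{corollary}[Standard designs are far from universal]\label{cor:iid}
Assume \eqref{eq:range} and fix any list of fewer than $K$ i.i.d.\ mixtures, for example the uniform policy and the uniform mixture of deterministic policies. On one of the classes of Theorem~\ref{thm:lb}, every $(H/4,1/4)$-sound algorithm needs at least $\exp(S^{1/(64d)})$ episodes, however the episodes are allocated in advance among the policies on the list.
\end{corollary}

\section{Upper Bounds}

Let $G_0$ be the law of the random row $x\in\Delta$ with $x_a\propto e^{Z_a}$, where $Z_0,\dots,Z_d$ are independent standard Cauchy variables.

\begin{definition}[Chinese restaurant policy]
The mixture policy $\CR$ generates its rows as follows. For $i=1,\dots,S$, with probability $1/i$ the row $\pi_i$ is a fresh draw from $G_0$. Otherwise $\pi_i=\pi_j$, where $j$ is uniform on $\{1,\dots,i-1\}$.
\end{definition}

The rows are exchangeable \citep{pitman}. They can therefore be generated in the order in which the states are first visited, and the policy can be run without knowing $S$ or $H$.

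\begin{theorem}[Universality]\label{thm:ub}
For all $S,H\ge3$ and $A\ge2$, the policy $\CR$ is $R$-universal with $R=\exp(C_A\Lambda)$.
\end{theorem}

Together, Theorems~\ref{thm:lb} and~\ref{thm:ub} give $\ln R^*=\Theta_A(\Lambda)$ in the range \eqref{eq:range}.

The main step in the proof shows that a competitor gains little from having more than $O_A((\ln H\ln S)^{d})$ distinct rows (Proposition~\ref{prop:few}). For an i.i.d.\ competitor this follows by matching moments one state at a time. That argument fails for a shuffled policy, because any $S-1$ of its rows determine the last one, and the naive comparison of sampling with and without replacement loses a factor $S^S/S!$. We instead move the rows one at a time into a pool of conditionally independent rows, and bound the cost of each move by a volume ratio.

The next theorem turns the occupancy bound into a statement about arbitrary algorithms.

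\begin{theorem}[Universal sample complexity]\label{thm:transfer}
Let $\cC$ be an unlabeled class. Suppose that some algorithm is $(\varepsilon,\delta)$-sound on $\cC$ given $m\ge1$ episodes of length at most $H$ from some mixture policy, not necessarily exchangeable. Fix $\delta'\in(0,1)$, let $R$ be as in Theorem~\ref{thm:ub}, and put $\beta=\delta'/(2SA)$ and $U=emR/\beta$. Then some algorithm is $(\varepsilon,\delta+\delta')$-sound on $\cC$ given $m'$ episodes of length $T$ from $\CR$, where
\[
T=\lceil H\ln(2HU)\rceil,\qquad m'=\lceil16\,TU\ln(1/\beta)\rceil .
\]
\end{theorem}

For constant $\delta'$ the total number of transitions is at most $m\ln^2(em)\exp(O_A(\Lambda))$. By Theorem~\ref{thm:lb}, the order of the exponent cannot be improved in the range \eqref{eq:range}.

\begin{remark}[Other criteria and named states]
Theorem~\ref{thm:transfer} is proved by simulating the competitor's data, so it also holds when soundness refers to a finite horizon, another discount factor or the average reward. If $\cC$ is closed only under permutations that fix $k$ given states, such as a known initial state, the theorem holds with $S^kR$ in place of $R$. Indeed, one draws $\sigma$ in the proof from these permutations, which form at least an $S^{-k}$ fraction of all permutations.
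\end{remark}

\begin{remark}[Competitors with a clock]
The competitors cannot be extended to time-dependent policies. Take a deterministic combination lock with $S-2$ digits, a goal and a sink, and let $H\ge S$. Playing the right action sequence opens it whatever the states are called. Any fixed logging policy opens one of these locks with probability at most $A^{-(S-2)}$.
\end{remark}

\section{Related Work}

The closest work is that of \citet{xiao}, from which we take the design problem, the class of mixture policies and the notion of soundness. Their guarantees are worst-case over all MDPs, and they ask whether the uniform policy is also a minimax design. Our question concerns comparisons on each instance, and Corollary~\ref{cor:iid} shows that both of their designs are far from optimal in this sense. Since their minimax design is exchangeable, $\CR$ inherits its worst-case guarantee up to the overhead in Theorem~\ref{thm:transfer}. \citet{zanette} proves worst-case lower bounds for passive learning with function approximation, and \citet{douglas} study logging design for one-step off-policy evaluation. Combination locks go back at least to \citet{whitehead}.

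Another line of work asks when one particular undirected scheme is efficient. \citet{liu} give conditions for the uniform policy, and \citet{dann} do so for $\epsilon$-greedy learning. Exploration noise that is held fixed during an episode appears in \citet{ruckstiess} and \citet{plappert}, and nonparametric priors over policies appear in \citet{doshi}. These works do not give a guarantee relative to all other schemes.

Competing with an oracle that knows the instance up to relabeling is an idea from distribution estimation \citep{orlitsky,valiant}. Reducing a mixing distribution to few atoms by moment matching, and then bounding the mass that a Dirichlet process puts near them, follows \citet{ghosal}. Proposition~\ref{prop:few} can be viewed as an approximate form of the degree principle for symmetric polynomials \citep{timofte}. It is also related to de Finetti reductions, which dominate symmetric states by mixtures of product states at polynomial cost in fixed dimension \citep{ckr,arnon}. \citet{han} compare shuffled and independent observations in $\chi^2$ divergence. We need a multiplicative comparison for arbitrarily small expectations, of functions that are only approximately finite-dimensional in each argument. The shrinking argument that we use for this is adapted from the analysis of universal portfolios by \citet{blum}. Finally, replaying logged transitions from one queue per state-action pair, as in our proof of Theorem~\ref{thm:transfer}, is the evaluation method of \citet{mandel}.

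\section{Conclusion}

With a fixed number of actions and a polynomial horizon, a passive designer who does not know which mixture policy suits an unlabeled environment loses only a quasi-polynomial factor. One parameter-free policy achieves this, and its exponent is optimal up to a constant. Our bounds leave open the sharp dependence on $A$ when $A$ grows with $S$, and the exact price for horizons outside the range \eqref{eq:range}.

\begin{thebibliography}{99}\small

\bibitem[Arnon-Friedman and Renner(2015)]{arnon}
R.~Arnon-Friedman and R.~Renner. de Finetti reductions for correlations. \emph{J. Math. Phys.}, 56, 2015.

\bibitem[Blum and Kalai(1999)]{blum}
A.~Blum and A.~Kalai. Universal portfolios with and without transaction costs. \emph{Machine Learning}, 35, 1999.

\bibitem[Christandl et~al.(2009)]{ckr}
M.~Christandl, R.~K\"onig, and R.~Renner. Postselection technique for quantum channels with applications to quantum cryptography. \emph{Phys. Rev. Lett.}, 102, 2009.

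\bibitem[Dann et~al.(2022)]{dann}
C.~Dann, Y.~Mansour, M.~Mohri, A.~Sekhari, and K.~Sridharan. Guarantees for epsilon-greedy reinforcement learning with function approximation. In \emph{ICML}, 2022.

\bibitem[Doshi-Velez et~al.(2010)]{doshi}
F.~Doshi-Velez, D.~Wingate, N.~Roy, and J.~Tenenbaum. Nonparametric Bayesian policy priors for reinforcement learning. In \emph{NeurIPS}, 2010.

\bibitem[Douglas et~al.(2026)]{douglas}
C.~Douglas, J.~Persson, and F.~Provost. Logging policy design for off-policy evaluation. arXiv:2605.15108, 2026.

\bibitem[Ghosal and van~der Vaart(2001)]{ghosal}
S.~Ghosal and A.~van~der Vaart. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. \emph{Ann. Statist.}, 29, 2001.

\bibitem[Han and Niles-Weed(2024)]{han}
Y.~Han and J.~Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.

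\bibitem[Liu and Brunskill(2018)]{liu}
Y.~Liu and E.~Brunskill. When simple exploration is sample efficient: Identifying sufficient conditions for random exploration to yield PAC RL algorithms. arXiv:1805.09045, 2018.

\bibitem[Mandel et~al.(2016)]{mandel}
T.~Mandel, Y.-E. Liu, E.~Brunskill, and Z.~Popovi\'c. Offline evaluation of online reinforcement learning algorithms. In \emph{AAAI}, 2016.

\bibitem[Orlitsky and Suresh(2015)]{orlitsky}
A.~Orlitsky and A.~T. Suresh. Competitive distribution estimation: Why is Good-Turing good. In \emph{NeurIPS}, 2015.

\bibitem[Pitman(2006)]{pitman}
J.~Pitman. \emph{Combinatorial Stochastic Processes}. Springer, 2006.

\bibitem[Plappert et~al.(2018)]{plappert}
M.~Plappert et~al. Parameter space noise for exploration. In \emph{ICLR}, 2018.

\bibitem[R\"uckstie{\ss} et~al.(2008)]{ruckstiess}
T.~R\"uckstie{\ss}, M.~Felder, and J.~Schmidhuber. State-dependent exploration for policy gradient methods. In \emph{ECML PKDD}, 2008.

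\bibitem[Timofte(2003)]{timofte}
V.~Timofte. On the positivity of symmetric polynomial functions. Part I: General results. \emph{J. Math. Anal. Appl.}, 284, 2003.

\bibitem[Valiant and Valiant(2016)]{valiant}
G.~Valiant and P.~Valiant. Instance optimal learning of discrete distributions. In \emph{STOC}, 2016.

\bibitem[Whitehead(1991)]{whitehead}
S.~D. Whitehead. Complexity and cooperation in Q-learning. In \emph{ICML}, 1991.

\bibitem[Xiao et~al.(2021)]{xiao}
C.~Xiao, I.~Lee, B.~Dai, D.~Schuurmans, and Cs.~Szepesv\'ari. The curse of passive data collection in batch reinforcement learning. arXiv:2106.09973, 2021. Revised as \emph{The curse of working with policy-induced data in batch reinforcement learning}.

\bibitem[Zanette(2021)]{zanette}
A.~Zanette. Exponential lower bounds for batch reinforcement learning: Batch RL can be exponentially harder than online RL. In \emph{ICML}, 2021.

\end{thebibliography}

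\appendix
\section*{Appendix}

Appendix~\ref{app:few} proves the structural result behind the upper bound. Appendix~\ref{app:lb} proves the lower bounds and can be read independently. Appendix~\ref{app:ub} proves the upper bounds.

\section{Few Distinct Rows Suffice}\label{app:few}

Let $\cG$ be the set of finite nonnegative combinations of the functions
\[
x\mapsto \frac{x_b}{\ip{v,x}},\qquad b\in\{0,\dots,d\},\quad v\in[1/H,1]^A,
\]
defined on $\Delta$. Call $F:\Delta^S\to[0,\infty)$ \emph{admissible} if it is continuous, symmetric in its $S$ arguments, and belongs to $\cG$ as a function of any one argument when the others are fixed.

\begin{lemma}\label{lem:row}
For every instance $M$ and pair $(s,a)$, the function $F(\pi)=\frac1{S!}\sum_\sigma\nu_M^{\pi^\sigma}(s,a)$ is admissible.
\end{lemma}

\begin{proof}
Symmetry is clear, and continuity holds because the series defining $\nu^\pi_M$ converges uniformly. It remains to show that $\nu^\pi_M(s,a)$ belongs to $\cG$ as a function of one row $x=\pi_i$.

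Kill the process independently with probability $1/H$ after each step. Then $\nu^\pi_M(s,a)$ is the expected number of plays of $(s,a)$. Let $p$ be the probability of ever being in state $i$, and let $c$ be the expected number of plays of $(s,a)$ before this first happens. Next, start at $i$ with action $b$. Let $u_b$ be the expected number of plays of $(s,a)$ before the first return to $i$, including the first step, and let $v_b$ be the probability of never returning. None of $p,c,u,v$ depends on $x$, and killing ensures $v_b\ge1/H$.

The expected number $y$ of plays starting from $i$ satisfies $y=\ip{u,x}+(1-\ip{v,x})y$. Hence
\[
\nu^\pi_M(s,a)=c+p\,\frac{\ip{u,x}}{\ip{v,x}}=\frac{\ip{cv+pu,x}}{\ip{v,x}}.\qedhere
\]
\end{proof}

\begin{lemma}[Moment matching]\label{lem:moments}
There is a continuous map $\phi:\Delta\to\RR^D$, with $D\le(35\ln H\ln S)^d$, with the following property. If two distributions $G,G'$ on $\Delta$ satisfy $\int\phi\,dG=\int\phi\,dG'$, then
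\[
\int g\,dG'\ge(1-S^{-3})\int g\,dG\qquad\text{for all }g\in\cG .
\]
\end{lemma}

\begin{proof}
It suffices to treat $g(x)=x_b/\ip{v,x}$. After multiplying $g$ by a constant, we may assume $v_0=1$ and $v_a\in[1/H,H]$. Let $w_a$ be the smallest integer power of two that is at least $v_a$. Put
\[
y_a=1-v_a/w_a\in[0,1/2),\qquad p_a(x)=w_ax_a/\ip{w,x}.
\]
Then $p(x)\in\Delta$ and $g=(p_b/w_b)/(1-\ip{y,p})$. With $k=\lceil3\log_2S\rceil$, define
\[
\tilde g=\frac{p_b}{w_b}\sum_{j=0}^{k-1}\ip{y,p}^j=\big(1-\ip{y,p}^k\big)g .
\]
Thus $(1-S^{-3})g\le\tilde g\le g$, and $\tilde g$ is a polynomial of degree at most $k$ in $p_1,\dots,p_d$.

Let $\phi$ list all monomials of degree at most $k$ in $p_1,\dots,p_d$, for all possible $w$. Their number is at most $(2\log_2H+2)^d(k+1)^d\le(35\ln H\ln S)^d$. If the means of $\phi$ agree, then
\[
\int g\,dG'\ge\int\tilde g\,dG'=\int\tilde g\,dG\ge(1-S^{-3})\int g\,dG.\qedhere
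\]
\end{proof}

\begin{proposition}\label{prop:few}
Let $F$ be admissible, and let $F_*$ be its maximum over tuples with at most $D+1$ distinct entries. Then $\max F\le10\,(S+1)^{D+1}F_*$.
\end{proposition}

\begin{proof}
The claim is trivial if $D\ge S$, so assume $D<S$. Fix $x_1,\dots,x_S\in\Delta$. Extend $F$ multilinearly to arguments that are finitely supported distributions on $\Delta$, and write $G^{j}$ for $j$ arguments all equal to $G$.

Let $\cK$ be the convex hull of $\phi(x_1),\dots,\phi(x_S)$. Let $\lambda$ be the uniform distribution on $\cK$ within its affine hull, or the point mass if $\cK$ is a point. Triangulate $\cK$ using only its vertices. Barycentric coordinates give a continuous map $u\mapsto G_u$ on $\cK$, where $G_u$ is a distribution on at most $D+1$ of the $x_i$ and $\int\phi\,dG_u=u$. Define
\[
I_j=\int_\cK F(G_u^{j},x_{j+1},\dots,x_S)\,\lambda(du),\qquad 0\le j\le S.
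\]
Then $I_0=F(x_1,\dots,x_S)$ and $I_S\le F_*$. We compare consecutive terms.

Fix $j\ge1$. Let $t=S^{-2}$ and $\psi(G)=F(G^j,x_{j+1},\dots,x_S)$. For $u\in\cK$, put
\[
G'=(1-t)G_u+t\delta_{x_j},\qquad u'=(1-t)u+t\phi(x_j)\in\cK .
\]
Expand $\psi(G')$ by multilinearity and drop the nonnegative terms in which $\delta_{x_j}$ is chosen more than once. By symmetry of $F$,
\begin{equation}\label{eq:expand}
\psi(G')\ge(1-t)^j\psi(G_u)+jt(1-t)^{j-1}F(G_u^{j-1},x_j,\dots,x_S).
\end{equation}
The distributions $G'$ and $G_{u'}$ give $\phi$ the same mean. Replacing $G'$ by $G_{u'}$ in one argument at a time and applying Lemma~\ref{lem:moments} gives
\begin{equation}\label{eq:hybrid}
\psi(G_{u'})\ge(1-S^{-3})^j\psi(G')\ge(1-t)\psi(G').
\end{equation}
Finally, $u\mapsto u'$ maps $\cK$ injectively into itself and multiplies volumes by $(1-t)^{\dim\cK}$. Since $\psi\ge0$,
\begin{equation}\label{eq:volume}
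\int_\cK\psi(G_{u'})\,\lambda(du)\le(1-t)^{-D}I_j .
\end{equation}
Integrating \eqref{eq:expand} and using \eqref{eq:hybrid} and \eqref{eq:volume}, we obtain
\[
jt(1-t)^{j-1}I_{j-1}\le\big[(1-t)^{-D-1}-(1-t)^j\big]I_j\le(1-t)^{-D-1}(j+D+1)\,t\,I_j,
\]
where the last step is Bernoulli's inequality. As $D+j\le2S$, this gives $I_{j-1}\le(1-t)^{-2S}\frac{j+D+1}{j}I_j$. Multiplying over $j=1,\dots,S$,
\[
I_0\le(1-S^{-2})^{-2S^2}\binom{S+D+1}{D+1}I_S\le10\,(S+1)^{D+1}F_*.\qedhere
\]
\end{proof}

\section{Lower Bound Proofs}\label{app:lb}

Assume \eqref{eq:range}, with $S_A$ large enough for the estimates below. Set
\[
n=\lfloor S^{1/(64d)}\rfloor,\qquad B=\frac{\ln H}{8A},\qquad J=\Big\lfloor\frac{B\ln n}{2\varpi^2d}\Big\rfloor,\qquad \eta=n^{-5d-4},\qquad K=n^{J^d}.
\]
Then $J=\Theta_A(\ln H\ln S)$, so $\ln K=J^d\ln n\ge c_A\Lambda$. The two restrictions on $H$, together with $A\le2d$, give
\begin{equation}\label{eq:params}
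J^d\le S^{1/(100d)}(\ln S)^d\le n,\qquad e^{-B}\le S^{-1/(16d)}\le n^{-4}.
\end{equation}

We extend vectors in $\RR^d$ by a zeroth coordinate equal to $0$. For a distribution $G$ on $\Delta$ and $\theta\in\RR^d$, define
\[
h_G(\theta)=\int\frac{x_0}{\sum_{a=0}^de^{-\theta_a}x_a}\,G(dx).
\]
The lock will measure these numbers. We first find many distributions that they distinguish.

\begin{lemma}[Packing]\label{lem:packing}
There are $W=(n^5+1)^d$ points $\theta^1,\dots,\theta^W\in[0,\frac12\ln H]^d$ and $K$ distributions $G_c$ on $\Delta$, each invariant under permutations of the actions, such that
\[
\max_{i\le W}|h_{G_c}(\theta^i)-h_{G_{c'}}(\theta^i)|>4\eta\qquad\text{whenever }c\ne c'.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: $h_G$ is a distribution function.} Let $E_0,\dots,E_d$ be independent standard exponential variables and put $L_a=\ln(E_0/E_a)$. For $z\in\RR^d$, conditioning on $E_0$ gives
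\[
\PP(z+L\le\theta)=\PP\big(E_a\ge E_0e^{z_a-\theta_a}\text{ for all }a\ge1\big)=\frac1{1+\sum_{a\ge1}e^{z_a-\theta_a}}.
\]
Suppose that $x\sim G$ has positive coordinates and is independent of $L$. Then $h_G$ is the joint distribution function of the vector $Y$ with $Y_a=\ln(x_a/x_0)+L_a$.

For $a\ne b$ we have $\PP(L_a-L_b\ge B)=1/(1+e^B)\le e^{-B}$. The characteristic function of $L$ is
\[
\chi(\xi)=\Gamma\Big(1+\mathrm i\sum_{a=1}^d\xi_a\Big)\prod_{a=1}^d\Gamma(1-\mathrm i\xi_a).
\]
Since $|\Gamma(1+\mathrm it)|^2=\varpi t/\sinh(\varpi t)\ge e^{-\varpi|t|}$, we have $|\chi(\xi)|\ge e^{-\varpi\|\xi\|_1}$. For $\ell\in\{1,\dots,J\}^d$ let $\xi_\ell=2\varpi\ell/B$. The choice of $J$ ensures $|\chi(\xi_\ell)|\ge1/n$.

\emph{Step 2: the distributions.} Let $c=(c_\ell)$ range over the $K$ arrays indexed by $\{1,\dots,J\}^d$ with entries in $\{1/n,2/n,\dots,1\}$. Let $Z$ have density
\[
B^{-d}\Big(1+J^{-d}\sum_\ell c_\ell\cos\ip{\xi_\ell,z}\Big)\qquad\text{on }\prod_{a=1}^d[4aB,\,4aB+B].
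\]
This function is nonnegative. By orthogonality it integrates to one, and $\EE e^{\mathrm i\ip{\xi_\ell,Z}}=c_\ell/(2J^d)$. Draw an independent uniform permutation $\tau$ of the actions, and let $G_c$ be the law of the row with $x_a\propto e^{Z_{\tau(a)}}$. The corresponding vector $Y$ has $Y_a=Z_{\tau(a)}-Z_{\tau(0)}+L_a$.

Let $\cB=\prod_{a=1}^d(4aB-B,\,4aB+2B]$. If $\tau$ is the identity, then $Y=Z+L$, and $Y\notin\cB$ requires $|L_a|\ge B$ for some $a$. This has probability at most $2de^{-B}$. For any other $\tau$ there is an $a\ge1$ with $\tau(a)<\tau(a-1)$, and hence $Z_{\tau(a)}<Z_{\tau(a-1)}$. Every $y\in\cB$ has $y_a-y_{a-1}\ge B$. So in this case $Y\in\cB$ requires $L_a-L_{a-1}\ge B$, which has probability at most $e^{-B}$. Therefore $\Phi_c(\ell):=\EE[e^{\mathrm i\ip{\xi_\ell,Y}}\II\{Y\in\cB\}]$ satisfies
\[
\Big|\Phi_c(\ell)-\frac{c_\ell\,\chi(\xi_\ell)}{2J^dA!}\Big|\le2de^{-B}.
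\]
If $c_\ell\ne c'_\ell$, then \eqref{eq:params} yields
\begin{equation}\label{eq:sep}
|\Phi_c(\ell)-\Phi_{c'}(\ell)|\ge\frac1{2A!\,n^3}-\frac{4d}{n^4}.
\end{equation}

\emph{Step 3: the test points.} Cut every side of $\cB$ into $n^5$ equal intervals. This gives $n^{5d}$ half-open cells, whose corners we take as $\theta^1,\dots,\theta^W$. Their coordinates lie between $0$ and $(4d+2)B\le\frac12\ln H$. On each cell, $e^{\mathrm i\ip{\xi_\ell,y}}$ varies by at most $3B\|\xi_\ell\|_1/n^5\le6\varpi d/n^4$.

Suppose that $h_{G_c}$ and $h_{G_{c'}}$ differ by at most $4\eta$ at every corner. By inclusion-exclusion, the two probabilities that $Y$ falls in a given cell differ by at most $2^{d+2}\eta$. Summing over the cells gives, for every $\ell$,
\[
|\Phi_c(\ell)-\Phi_{c'}(\ell)|\le(2^{d+2}+12\varpi d)/n^4 .
\]
For large $n$ this is compatible with \eqref{eq:sep} only if $c=c'$.
\end{proof}

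\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $N=n^{10d+9}$, so that $N\eta^2=n$ and $WN\le2^dn^{24d}\le2^dS^{3/8}$. For each $c$ we define two instances $M_c^+$ and $M_c^-$. They consist of $W$ stages of $N$ trials each.

The states are an absorbing goal, an absorbing sink, and the triples $(i,j,k)$ with $1\le i\le W$ and $0\le k\le j<N$. A triple records the stage, the number of trials completed in it, and the number of those that were completed by action $0$. There are at most $WN^2+2\le S$ such states, and we add unreachable absorbing states to reach $S$. The initial state is $(1,0,0)$.

In state $(i,j,k)$, action $a$ leaves the state unchanged with probability $1-e^{-\theta^i_a}$. Otherwise it completes the trial. In that case put $k'=k+\II\{a=0\}$. If $j+1<N$, the next state is $(i,j+1,k')$. If $j+1=N$, the stage ends with \emph{frequency} $k'/N$, and it is \emph{passed} if
\[
|k'/N-h_{G_c}(\theta^i)|\le\eta .
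\]
A passed stage leads to $(i+1,0,0)$, or to the goal if $i=W$. A failed stage leads to the sink. In $M_c^\pm$ every action at the goal has reward $\pm1$. All other rewards are zero.

Let $\cC_c$ consist of all instances obtained from $M_c^\pm$ by renaming the states and, separately at each state, the actions. The mixtures $\rho_c=G_c^{\otimes S}$ are invariant under all these renamings.

Let $\zeta$ be the time of arrival at the goal or the sink. Every action completes a trial with probability at least $H^{-1/2}$, so $\EE\zeta\le WN\sqrt H$ under every policy. For a policy $\pi$, let $p_c(\pi)$ be its probability of reaching the goal in $M_c^\pm$, and let $q_c(\pi)=\EE[\gamma^\zeta\,\II\{\text{goal reached}\}]$. Neither depends on the sign. The value of $\pi$ in $M_c^\pm$ is $\pm Hq_c(\pi)$. Since $\gamma^\zeta\ge1-\zeta/H$,
\begin{equation}\label{eq:pq}
p_c(\pi)-WN/\sqrt H\le q_c(\pi)\le p_c(\pi).
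\end{equation}

\medskip\noindent\underline{Claim 1:} We have $p_c(\rho_c)\ge1-2We^{-2n}$. If $|h_G(\theta^i)-h_{G_c}(\theta^i)|>2\eta$ for some $i$, then $p_c(G^{\otimes S})\le2e^{-2n}$.

\smallskip
A state that has been left is never entered again. So under $G^{\otimes S}$, each trial starts in a state whose row $x\sim G$ is independent of the past. Given $x$, a trial of stage $i$ is completed by action $0$ with probability $x_0/\sum_ae^{-\theta_a^i}x_a$. Given that stage $i$ is reached, its frequency is thus the mean of $N$ independent Bernoulli variables with parameter $h_G(\theta^i)$. By Hoeffding's inequality it deviates from $h_G(\theta^i)$ by more than $\eta$ with probability at most $2e^{-2N\eta^2}=2e^{-2n}$. Both statements follow.

\medskip\noindent\underline{Claim 2:} Every policy $\pi$ satisfies $\sum_cp_c(\pi)\le1$.

\smallskip
Let $M^\circ$ be the same construction with every stage passed regardless of its frequency. Consider trajectories stopped on arrival at the goal. Those of $M_c^\pm$ are exactly those of $M^\circ$ whose $i$th frequency is within $\eta$ of $h_{G_c}(\theta^i)$ for all $i$. Each has the same probability under $\pi$ in both instances. By Lemma~\ref{lem:packing}, these sets of trajectories of $M^\circ$ are disjoint for different $c$, which proves the claim.

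\medskip
Since $H\ge S$, for large $S$ we have $2We^{-2n}+WN/\sqrt H\le0.1$. Claim 1, Lemma~\ref{lem:packing} and \eqref{eq:pq} then give
\begin{equation}\label{eq:good}
q_c(\rho_c)\ge0.9,\qquad q_c(\rho_{c'})\le0.1\quad\text{for }c'\ne c.
\end{equation}

\emph{Part (a).} On $\cC_c$, log one episode of length $H$ with $\rho_c$. Return $\rho_c$ if a positive reward is seen, and otherwise return $\rho_{c'}$ for a fixed $c'\ne c$. By invariance it suffices to consider $M_c^\pm$. In $M_c^-$ the output has value at least $-0.1H$, and no policy has positive value. In $M_c^+$ the reward is missed with probability at most $2We^{-2n}+\PP(\zeta\ge H)\le0.1$, by Markov's inequality. If it is seen, the output has value at least $0.9H$. The algorithm is therefore $(H/4,1/4)$-sound.

\emph{Part (b).} By Claim 2, some $c$ has $p_c(\logpi)\le1/K$. With at most $K/2$ episodes, the event that no episode reaches the goal has probability at least $1/2$. Restricted to this event, the joint law of the data and the output $\hat\pi$ is the same in $M_c^+$ and $M_c^-$. By \eqref{eq:good}, if $q_c(\hat\pi)\le1/2$ then $\hat\pi$ is at least $0.4H$ from optimal in $M_c^+$. Otherwise it is at least $0.4H$ from optimal in $M_c^-$. The two failure probabilities thus sum to at least $1/2$. One of them is at least $1/4$, so the algorithm is not sound.

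Finally, the occupancy of the goal under $\pi$, summed over actions, is $Hq_c(\pi)$. For the same $c$, it is at least $0.9H$ under the exchangeable mixture $\rho_c$ and at most $H/K$ under $\logpi$. Hence $R^*\ge0.9K$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iid}]
By Lemma~\ref{lem:packing}, for each $G$ at most one $c$ satisfies $\max_i|h_G(\theta^i)-h_{G_c}(\theta^i)|\le2\eta$. So some $c$ violates this inequality for every $G$ on the list. By Claim 1, each episode then reaches the goal of $M_c^\pm$ with probability at most $2e^{-2n}$. The proof of part (b) shows that more than $e^{2n}/4\ge\exp(S^{1/(64d)})$ episodes are needed.
\end{proof}

\section{Upper Bound Proofs}\label{app:ub}

We first show that a fresh row of $\CR$ has a reasonable chance of being as useful as any prescribed row.

\begin{lemma}\label{lem:base}
Let $\alpha=(4S\ln^2(SAH))^{-A}$. Fix $x\in\Delta$ and draw $x'\sim G_0$. With probability at least $\alpha$, we have $g(x')\ge e^{-3/S}g(x)$ for all $g\in\cG$.
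\end{lemma}

\begin{proof}
Let $z_a=\ln(x_a+1/(SAH))$, so that $|z_a|\le\ln(SAH)$. The Cauchy variables defining $x'$ satisfy $|Z_a-z_a|\le1/S$ for all $a$ with probability at least
\[
\Big(\frac{2}{\varpi S\,[1+(1+\ln(SAH))^2]}\Big)^A\ge\alpha .
\]
On this event $e^{Z_b}\ge e^{-1/S}x_b$ for every $b$. For $v\in[1/H,1]^A$ we have $\ip{v,x}\ge1/H$, and so
\[
\sum_av_ae^{Z_a}\le e^{1/S}\Big(\ip{v,x}+\frac1{SH}\Big)\le e^{2/S}\ip{v,x}.
\]
The claim follows because $x'_b/\ip{v,x'}=e^{Z_b}/\sum_av_ae^{Z_a}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Fix $M$ and $(s,a)$, and let $F$ be the admissible function of Lemma~\ref{lem:row}. Every exchangeable mixture $\rho$, including $\CR$, satisfies $\nu^\rho_M(s,a)=\int F\,d\rho$. By Proposition~\ref{prop:few},
\begin{equation}\label{eq:comp}
\nu^\rho_M(s,a)\le10\,(S+1)^{D+1}F_* .
\end{equation}
Let $F_*$ be attained at a tuple with distinct entries $x_1,\dots,x_k$ of multiplicities $n_1,\dots,n_k$, where $k\le\min(D+1,S)$.

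Group the states according to the fresh draw from which their $\CR$ row descends. This partition has the law of the cycles of a uniform random permutation \citep[Section~3.1]{pitman}. Thus the block containing state $1$ has uniform size in $\{1,\dots,S\}$, and given this block the remaining states are partitioned in the same way. The block sizes, ordered by least element, therefore equal $(n_1,\dots,n_k)$ with probability
\[
\prod_{j=1}^k\frac1{S-n_1-\dots-n_{j-1}}\ge S^{-k}.
\]
Given the partition, the rows of the blocks are independent draws from $G_0$. With conditional probability at least $\alpha^k$, the row of the $j$th block satisfies the conclusion of Lemma~\ref{lem:base} for $x_j$, for every $j$. On this event, using symmetry and replacing the $S$ rows one at a time gives $F(\pi)\ge e^{-3}F_*$. Hence $\nu_M^\CR(s,a)\ge e^{-3}(\alpha/S)^kF_*$. By \eqref{eq:comp}, $\CR$ is $R_0$-universal with
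\[
R_0=10e^3\,(S+1)^{D+1}(S/\alpha)^{\min(D+1,S)} .
\]

It remains to bound $\ln R_0$. We have $D\ln S=O_A(\Lambda)$ and $\ln(S/\alpha)=O_A(\ln S+\ln\ln H)$. If $\ln H\le S$, this gives $\ln R_0=O_A(\Lambda)$. If $\ln H>S$, then $S\ln\ln H\le\ln H\ln S\le\Lambda$, because $(\ln y)/y$ decreases for $y\ge3$. So the same conclusion holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Let $\rho$ and $\cL$ be the given mixture and algorithm. Fix $M\in\cC$ and write $\nu=\nu^\CR_M$.

Consider the following \emph{ideal run}. Draw one uniform permutation $\sigma$. Collect $m$ episodes of the prescribed lengths from $M$, each with the policy $\pi^\sigma$ for a fresh $\pi\sim\rho$. Rename the states in the data by $\sigma$, apply $\cL$, and undo the renaming in its output. Given $\sigma$, the input of $\cL$ is distributed as data from $\rho$ on $\sigma M\in\cC$. So the ideal run fails with probability less than $\delta$.

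Our algorithm imitates the ideal run using the $\CR$ data. It takes its initial states from the first $m$ logged episodes. When it plays $(s,a)$ for the $j$th time, it uses the reward and next state of the $j$th logged occurrence of $(s,a)$. If there is no such occurrence, it returns an arbitrary policy.

To analyze it, draw in advance an infinite i.i.d.\ sequence from $\mu$ and an infinite i.i.d.\ sequence from each $Q(\cdot|s,a)$, all independent. Let both the ideal run and the $\CR$ data collection read these sequences from the beginning, each with its own internal randomness. Both then have their correct laws. Let $X(s,a)$ and $X'(s,a)$ be their respective numbers of plays of $(s,a)$. Give our algorithm the internal randomness of the ideal run. Since $m'\ge m$, its output equals that of the ideal run whenever $X(s,a)\le X'(s,a)$ for all pairs. It remains to show that this fails with probability at most $\delta'$.

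We have $\gamma^t\ge1/e$ for $t\le H-1$, and $\bar\rho$ is exchangeable. Theorem~\ref{thm:ub} therefore gives
\[
\EE X(s,a)\le em\,\nu^{\bar\rho}_M(s,a)\le emR\,\nu(s,a)=\beta U\nu(s,a).
\]
By Markov's inequality, $X(s,a)\le U\nu(s,a)$ except with probability $\beta$. If $\nu(s,a)<1/U$, this inequality forces $X(s,a)=0$.

Now suppose $\nu(s,a)\ge1/U$. The number of plays of $(s,a)$ in one $\CR$ episode lies in $[0,T]$, and its mean is at least
\[
\nu(s,a)-H\gamma^T\ge\nu(s,a)-\frac1{2U}\ge\frac{\nu(s,a)}2 .
\]
The episodes are independent. By the multiplicative Chernoff bound, $X'(s,a)\ge m'\nu(s,a)/4\ge U\nu(s,a)$ except with probability
\[
\exp\Big(-\frac{m'\nu(s,a)}{16T}\Big)\le\exp\Big(-\frac{m'}{16TU}\Big)\le\beta .
\]
A union bound over the $SA$ pairs gives a total probability of at most $2SA\beta=\delta'$.
\end{proof}

\end{document}
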